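# Imitation Learning from Imperfect Experts in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An imitation learner knows the dynamics of a Markov decision process and observes $N$ trajectories of an expert, but never observes a reward; it must find a policy that is almost as valuable as the expert's. With $S$ states, horizon $H$ and a deterministic expert, an error of $O(SH^{3/2}/N)$ is achievable, and the exponent $3/2$ is necessary when the expert may be poor.

We determine how the error depends on the quality of the expert, and show that a polynomial-time learner can avoid error compounding when the expert is good. Our algorithm outputs one policy whose error, simultaneously for every reward under which the expert is $\nu$-suboptimal, is $\mathrm{poly}(S)\cdot\tilde O(\sqrt{\nu H/N}+H/N)$. It does not need to know $\nu$. An exhaustive variant attains $\tilde O(\sqrt{\nu SH/N}+SH/N)$, and we prove a matching lower bound. The upper bounds extend to randomized and history-dependent experts, and the second extends to general function approximation.

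## 1 Introduction

An imitation learner watches an expert act in a Markov decision process (MDP) and must then act about as well, although the reward by which both are judged is hidden. The main obstacle is that errors compound: one wrong action may spoil the rest of an episode.

Suppose there are $S$ states, the horizon is $H$, rewards lie in $[0,1]$, and a deterministic expert provides $N$ trajectories. Copying the expert's actions has error of order $SH^2/N$. Knowing the dynamics reduces this to $SH^{3/2}/N$ [10], and the exponent cannot be improved in general [9]. However, the expert in that lower bound is far from optimal. Rajaraman et al. [9] asked whether it helps to know that the expert is optimal. They gave efficient algorithms without compounding for one four-state MDP, and for three-state MDPs with terminal rewards. This leaves two questions for general MDPs. How does the achievable error depend on the expert's suboptimality? Can a polynomial-time learner avoid compounding when the expert is good?

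We answer both, using a construction that resembles one that Zhang and Chaudhuri [15] introduced for active learning from a weak and a strong labeler. They trust the cheap labeler except where a *difference classifier* fires. That classifier is one-sided, in that it rarely misses a difference, and it is trained only on the region that currently matters. In our problem the expert is the strong labeler. Every candidate reward supplies a free weak labeler, namely the optimal plan for that reward in the known dynamics.

A natural approach is to measure, for each reward, how far the demonstrations fall short of its plan. The shortfall can be as large as $H$, and the number of reward parameters grows with $H$, so a union bound gives only $H^2/N$. Our first observation is that a shortfall much larger than $\ell$, within a window of $\ell$ steps, can be detected without knowing the rewards in that window. This gives a one-sided difference classifier with only $S$ parameters. Our second observation is that a candidate policy need only be tested, within each window, on $O(S)$ plans for which it is itself nearly optimal. These plans can be found by linear programming.

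The resulting algorithm runs in polynomial time. For deterministic experts, its error has the optimal dependence on the horizon, the sample size and the expert's suboptimality, up to logarithms, throughout the range where the expert's quality can help. Its sample size exceeds the information-theoretic optimum by a factor $\tilde O(S^3)$.

**Related Work.** Error compounding was analyzed by Ross and Bagnell [11]. Matching the expert's empirical occupancies [1, 14] avoids it, but at the slow rate $N^{-1/2}$. The algorithm Mimic-MD of [10] attains $\min\{H\sqrt{S/N},SH^{3/2}/N\}$. The closest work to ours is [9], from which we take the view of imitation as value estimation uniformly over rewards, and the gadget in our lower bound. Swamy et al. [13] extend the $H^{3/2}/N$ rate to linear experts under additional conditions.

A second line of work obtains fast rates in other ways. The bounds of Foster et al. [4] for behavior cloning scale with the range of the return times the log-size of the policy class, which is quadratic in $H$ in our setting. Joshi et al. [7] prove, for contextual bandits, a rate that interpolates in the demonstrator's suboptimality as ours does. Treating an episode as one action again multiplies a range of $H$ by a complexity proportional to $H$. Fast rates have also been studied for inverse reinforcement learning [12] and regularized adversarial imitation [16].

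Finally, we use several standard tools: value functions as control variates [6], multilevel telescoping [5], barycentric spanners [2], and the round-or-cut method [3].

## 2 Preliminaries

**The Model.** The MDP has $S$ states, $A$ actions, a known initial distribution $\rho$ and known transition kernels $P_1,\dots,P_H$. We write $P_hV(s,a)$ for the mean of $V$ at the next state. By padding, we may assume that $H\ge2$ is a power of two. A reward $r$ is a sequence of functions $r_h(s,a)\in[0,1]$.

The *occupancy measure* $\mu$ of a policy lists the laws $\mu_h$ of $(s_h,a_h)$. For functions $f=(f_h)$ defined on a set of steps, we write $\mu(f)=\sum_h\sum_{s,a}\mu_h(s,a)f_h(s,a)$. The value of the policy is then $\mu(r)$, and $\mathrm{opt}(r)$ denotes the best possible value.

The learner receives $N$ independent trajectories of an expert, who may be randomized and history-dependent. The expert's occupancy measure is $\mu^E$, and its empirical version is $\hat\mu$. If the learner's policy has occupancy measure $\mu$, we set
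$$\nu(r)=\mathrm{opt}(r)-\mu^E(r),\qquad \mathrm{err}(r)=|\mu^E(r)-\mu(r)|.$$
The goal is to bound $\mathrm{err}(r)$ in terms of $\nu(r)$ for all $r$ at once.

**Background on Imitation Learning Algorithms.** Occupancy measures form a polytope, defined by nonnegativity and flow conservation. Each point $\mu$ of it is realized by the Markov policy $\pi_h(a\mid s)\propto\mu_h(s,a)$. Many algorithms search this polytope for a point that agrees with estimates of $\mu^E(r)$ [9, 14]. The search is easy when the estimates are linear in $r$. Ours are nonlinear, and this is the computational difficulty.

**More Definitions and Notation.** We use $\mathbb E$ and $\mathbb P$ for an expert trajectory, and $\hat{\mathbb E}$ for the average over the demonstrations.

A *window* is a dyadic interval of steps $I=[i,j)$. The *root* is $[1,H+1)$. Every window with $|I|\ge2$ is the *parent* of its two halves. There are $L=1+\log_2H$ levels.

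A *plan* on $I$ is a collection $\theta$ of real functions $(r_h)_{i\le h<j}$ and $(V_h)_{i\le h\le j}$. Its *gap* is
$$g^\theta_h(s,a)=V_h(s)-r_h(s,a)-P_hV_{h+1}(s,a),$$
which is linear in $\theta$. For every occupancy measure $\mu$, telescoping gives
$$\mu(g^\theta)=\mathbb E_\mu V_i(s_i)-\mathbb E_\mu V_j(s_j)-\mu(r).\tag{1}$$

A plan is *admissible* if $0\le r\le1$, $0\le V\le H$ and $g^\theta\ge0$. The admissible plans form a polytope containing $0$. An admissible plan is *tight* if $V_h=\max_a(r_h+P_hV_{h+1})$ for all $h\in I$. The *tightening* $\bar\theta$ of an admissible plan keeps $r$ and $V_j$ and recomputes the other values by this recursion. By induction, $0\le\bar V\le V$.

For a reward $r$, let $\theta_r$ be the tight plan on the root with $V_{H+1}=0$. By (1), $\mu(g^{\theta_r})=\mathrm{opt}(r)-\mu(r)$.

Two admissible plans $\theta^+,\theta^-$ on $I$ form a *matched pair* if $V_j^+=V_j^-$ and, unless $I$ is the root, $V_i^+=V_i^-$.

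## 3 Algorithm

The algorithm proposes an occupancy measure and tests it against the demonstrations on a short list of matched pairs. A failed test yields a linear inequality that separates the proposal from $\mu^E$. If every test is passed, the proposal is accurate for all rewards.

**Key Idea 1: A One-Sided Difference Classifier.** Fix a tight plan and a window $J=[i,j)$ inside its domain. Forget the rewards in $J$ and round the final value:
$$U^J_j=\lfloor V_j\rfloor,\qquad U^J_h=\max_aP_hU^J_{h+1},\qquad u^J_h(s,a)=U^J_h(s)-P_hU^J_{h+1}(s,a)\ge0 .$$
For a trajectory, let $Y_J=\sum_{h\in J}u^J_h(s_h,a_h)$. The difference classifier of $J$ *fires* if $Y_J>\lambda|J|$, where $\lambda=\lceil8\ln(4N)\rceil$.

We write the expert's expected gap as a sum of corrections, one for each window. For $|J|\ge2$, the correction is exactly zero unless the classifier of $J$ or of one of its halves fires. In this sense the classifiers have no false negatives, and, as in [15], the statistical cost is governed by how often they fire. Unlike in [15], they are computed from the dynamics and need no fitting.

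**Key Idea 2: Localized Tests.** Searching over all rewards for a failed test is a nonconvex problem. We therefore localize twice: to one window, and to the plans for which the current proposal has small gap in that window. The values of these plans at the two ends and the midpoint form a convex set in $\mathbb R^{3S}$, which is spanned, with bounded coefficients, by $3S$ of its points. Every reward decomposes into combinations of these few plans, plus single-step remainders.

**Main Algorithm.** The inputs are the dynamics, the demonstrations, a confidence $\delta$, and the number $K$ from Assumption 1 below. Set
$$\sigma=\tfrac4N\left\lceil3K\ln(3NH)+\ln\tfrac2\delta\right\rceil,\qquad \kappa=28\lambda L\sigma,\qquad \mathcal E=\{2^{-k}:0\le k\le\lceil\log_2 2N\rceil\}.$$
Thus $\kappa=\tilde O(K/N)$, where $\tilde O$ hides polylogarithmic factors in $N$, $H$ and $1/\delta$.

For a matched pair on $I$, Algorithm 2 returns an estimate $\hat y$ of $\mu^E(r^+-r^-)$ and a measure $\hat w$ of the observed differences. The *test* of this pair at scale $\eta$ consists of the following linear constraints on $\mu$:
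$$|\mu(r^+-r^-)-\hat y|\le\eta\hat w+\kappa|I|/\eta,\tag{2}$$
$$\hat w\le74L\,\mu(g^{\theta^+}+g^{\theta^-})+\kappa|I|.\tag{3}$$
Single steps are handled by the polyhedral constraints
$$\sum_{s,a}\big(|\mu_h(s,a)-\hat\mu_h(s,a)|-\eta\hat\mu_h(s,a)\big)_+\le4\sigma/\eta\qquad(h\le H,\ \eta\in\mathcal E).\tag{4}$$

> **Algorithm 1: Imitation with Difference Classifiers**
>
> 1. Let $\mathcal M$ be the set of occupancy measures satisfying (4).
> 2. Begin an epoch. If $\mathcal M$ is empty, return any policy. Otherwise let $\mu$ minimize $\|\mu\|_2^2$ over $\mathcal M$.
> 3. For each $\eta\in\mathcal E$, obtain matched pairs from Algorithm 3 and form their tests at scale $\eta$.
> 4. If $\mu$ satisfies all these inequalities up to an additive $1/N$, return the policy of $\mu$.
> 5. Otherwise take an inequality $\mu(z)\le t$ that is violated by more than $1/N$. Round the entries of $z$ down to multiples of $1/(4NH)$, and $t$ up to a multiple of $1/(4N)$. Add the rounded inequality to $\mathcal M$ and go to line 2.

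The *exhaustive variant* instead returns any occupancy measure that satisfies (2) and (3) for every pair $(\theta_r,0)$ on the root and every $\eta\in\mathcal E$.

**Estimating Differences.** We now define the correction $f_J$ of a tight plan $\theta$, which is a function of the trajectory. Let $M_J=\min\{Y_J,\lambda|J|\}$ and $Z_J=Y_J-M_J$. For a single step, set
$$f_{\{h\}}=g^\theta_h(s_h,a_h)-Z_{\{h\}}.$$
For a window $J$ with halves $J'=[i,m)$ and $J''=[m,j)$, put
$$D_h=U_h^{J'}-U_h^J\quad(i\le h\le m),\qquad \Delta_h=(u_h^{J'}-u_h^J)(s_h,a_h)\quad(h\in J').$$
Let $\tau$ be the first $h\le m$ with $|\sum_{t=i}^{h-1}\Delta_t|>\lambda|J|$, or $m$ if there is none. Define
$$T_J=\sum_{h=i}^{\tau-1}\Delta_h+D_\tau(s_\tau)-D_m(s_m),\qquad f_J=T_J+M_J-M_{J'}-M_{J''}.$$
So $T_J$ uses the known dynamics until a large difference appears, and uses the expert's observed outcome afterwards.

> **Algorithm 2: Estimating the Difference of a Matched Pair on $I=[i,j)$**
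>
> 1. Tighten both plans. Compute the corrections $f_J^\pm$ of $\bar\theta^\pm$ for all windows $J\subseteq I$.
> 2. Let $f_0=\bar V_i^+(s_i)-\bar V_i^-(s_i)$.
> 3. Return $\hat y=\hat{\mathbb E}f_0-\sum_J\hat{\mathbb E}(f_J^+-f_J^-)$ and $\hat w=\hat{\mathbb E}|f_0|+\sum_J\hat{\mathbb E}(|f_J^+|+|f_J^-|)$. If $I$ is the root, replace $\hat{\mathbb E}f_0$ by the exact mean under $\rho$, and omit $\hat{\mathbb E}|f_0|$.

**Choosing the Tests.** A *spanner* of a set in $\mathbb R^n$ is a list of $n$ of its points such that every point of the set is a linear combination of them with coefficients in $[-2,2]$.

> **Algorithm 3: Choosing Matched Pairs for $\mu$ at Scale $\eta$**
>
> Let $\gamma=\kappa/\eta^2$. For each window $I=[i,j)$ with $|I|\ge2$ and midpoint $m$, from the root downwards:
>
> 1. Let $C_I$ be the set of admissible plans on $I$ with $\mu(g^\theta)\le\gamma|I|$. Find $3S$ plans in $C_I$ whose triples $(V_i,V_m,V_j)$ form a spanner of all the triples of plans in $C_I$.
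> 2. Let $\theta^1,\dots,\theta^n$ be these plans, followed by the restrictions to $I$ of the $3S$ plans of its parent, if it has one.
> 3. Let $\mathcal N_I$ be the space of $c\in\mathbb R^n$ such that $\sum_kc_k\theta^k$ has $V_j=0$ and, unless $I$ is the root, $V_i=0$. Compute an orthogonal basis of $\mathcal N_I$, scaled so that each vector has $\ell_1$ norm one.
> 4. For each basis vector $b$, output the pair $\theta^\pm=\sum_k\max\{\pm b_k,0\}\,\theta^k$.

Each output plan is a convex combination of admissible plans and $0$. Each output pair is therefore matched, by the definition of $\mathcal N_I$.

## 4 Performance Guarantees

We measure the algorithm by its running time and by its imitation error, uniformly over rewards.

**Assumption.** The only property of the expert that we use is the number of state-action pairs it visits.

**Assumption 1.** *The learner knows an integer $K$, with $S\le K\le SA$, such that every $\mu^E_h$ is supported on at most $K$ pairs.*

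This always holds with $K=SA$. For a deterministic Markov expert it holds with $K=S$.

**Efficient Learning.** Our main result is the following.

**Theorem 1 (Polynomial Time).** *Algorithm 1 runs in time polynomial in $S,A,H,N,\log(1/\delta)$ and the bit length of the dynamics. Under Assumption 1, with probability at least $1-\delta$, its output satisfies, for all rewards $r$,*
$$\mathrm{err}(r)\le\tilde O\left(\sqrt{\frac{\nu(r)\,S^3KH}{N}}+\frac{S^3KH}{N}\right).$$

**Sample Complexity.** Without a limit on computation, the factor $S^3$ disappears.

**Theorem 2 (Upper Bound).** *Under Assumption 1, with probability at least $1-\delta$, the exhaustive variant satisfies, for all rewards $r$,*
$$\mathrm{err}(r)\le\tilde O\left(\sqrt{\frac{\nu(r)\,KH}{N}}+\frac{KH}{N}\right).$$

**Theorem 3 (Lower Bound).** *Let $N\ge S\ge4$, $A\ge2$, $H\ge4$ and $0\le\nu\le\min\{H,SH^2/N\}$. There is an MDP such that, for every learner, some deterministic expert forces the expected value of*
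$$\sup_{r:\,\nu(r)\le\nu}\big(\mu^E(r)-\mu(r)\big)$$
*to be at least $c\big(\sqrt{\nu SH/N}+SH/N\big)$, where $c>0$ is an absolute constant.*

### 4.1 Discussion

For deterministic experts, Theorem 2 with $\delta=1/N$ matches Theorem 3 up to logarithms. The rate rises from $SH/N$ at $\nu=0$ to $SH^{3/2}/N$ at $\nu=SH^2/N$, where it meets the bound of Mimic-MD. So the extra factor $\sqrt H$ in the earlier bounds is caused entirely by the expert's own suboptimality. The lower bound concerns guarantees that are uniform over rewards, as ours are.

For an optimal deterministic expert, Theorem 1 gives error $\tilde O(S^4H/N)$ in polynomial time, for every MDP. It has two limitations. The overhead in $S$ means that this bound improves on Mimic-MD only when $H$ exceeds roughly $S^6$. Also, the degree of the running time is large.

**Case Study: General Function Approximation.** The exhaustive variant needs only that the value functions at each *single* step be simple. The state and action spaces may be arbitrarily large. Let $Q_h^r$ be the optimal action-value function for $r$.

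**Corollary 1.** *Let $\mathcal R$ be a class of rewards such that, for each $h$, the set $\{Q^r_h:r\in\mathcal R\}$ has a sup-norm cover of radius $1/(2N)$ and size at most $e^d$, where $d\ge1$. There is a learner that, for any expert and with probability at least $1-\delta$, achieves $\mathrm{err}(r)\le\tilde O\big(\sqrt{\nu(r)dH/N}+dH/N\big)$ for all $r\in\mathcal R$.*

In a linear MDP with linear rewards and $p$ features, each $Q_h^r$ lies in a fixed $p$-dimensional space. One may then take $d=p\ln(1+4HN)$, even though $\mathcal R$ has $pH$ parameters.

**Learning with Estimated Dynamics.** An expert that is optimal in the true MDP need not be optimal in an estimated one. Our bounds tolerate this.

**Corollary 2.** *Let $K=SA$, or let $K=S$ with a deterministic Markov expert. If Algorithm 1 is given estimates of $\rho$ and of every $P_h(\cdot\mid s,a)$ with total variation error at most $\delta/(NH)$, then the bound of Theorem 1 holds with probability at least $1-2\delta$.*

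Polynomially many calls to a generative model provide such estimates, with no further demonstrations.

**Conclusion.** When the dynamics are known, a good expert can be imitated in polynomial time with error linear in the horizon, and the guarantee degrades at the optimal rate as the expert gets worse. Two questions remain. Can the factor $S^3$ be removed in polynomial time? Can Corollary 1 be achieved efficiently with a planning oracle?

## A Notation

### A.1 Basic Definitions and Facts

For a tight plan $\theta$ and a window $J$ in its domain, let $X_J=\sum_{h\in J}g_h^\theta(s_h,a_h)\ge0$ and $\nu_J=\mathbb EX_J$. Let $\mathcal F_h$ be the history up to and including $(s_h,a_h)$. Sums over $J\subseteq I$ range over windows, so
$$\sum_{J\subseteq I}|J|\le L|I|,\qquad\sum_{J\subseteq I}\nu_J\le L\nu_I.$$
We write $p(I)$ for the parent of $I$, and let the root be its own parent in this notation.

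**Fact 1 ([2]).** *If a compact set spans $\mathbb R^n$, a spanner of it can be computed in polynomial time using polynomially many linear optimizations over the set.*

**Fact 2.** *Let $\alpha\ge1$, and let $\nu'=\mathrm{opt}(r)-\mu(r)$. If $\mathrm{err}(r)\le\alpha(\eta\nu'+\kappa H/\eta)$ for all $\eta\in\mathcal E$, then*
$$\mathrm{err}(r)\le6\alpha\sqrt{\nu(r)\kappa H}+13\alpha^2\kappa H.$$

### A.2 Events

Let $\mathcal G$ consist of the following functions of a trajectory:

- $f_J/(3\lambda|J|)$ and its absolute value, for every tight plan and every window with $|J|\ge2$;
- every $[-1,1]$-valued function of a single pair $(s_h,a_h)$.

Let $F$ be the event that, for all $\phi\in\mathcal G$ and $\eta\in(0,1]$,
$$|\hat{\mathbb E}\phi-\mathbb E\phi|\le\eta\hat{\mathbb E}|\phi|+4\sigma/\eta,\qquad\hat{\mathbb E}|\phi|\le2\mathbb E|\phi|+\sigma.\tag{5}$$

**Fact 3.** *Under Assumption 1, the event $F$ has probability at least $1-\delta$.*

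Facts 2 and 3 are proved in Appendix E.

## B Proof Outline and Main Lemmas

We show that Algorithm 1 maintains two invariants.

**Invariant 1 (Validity).** *On $F$, the set $\mathcal M$ contains $\mu^E$ in every epoch.*

**Invariant 2 (Progress).** *From one proposal to the next, $\|\mu\|_2^2$ increases by at least $1/\mathrm{poly}(S,A,H,N)$.*

Sections B.1 and B.2 show that, on $F$, the expert passes every possible test. This is what allows the algorithm to choose tests adaptively while reusing its data. Section B.3 shows that a proposal passing its own tests is accurate for all rewards.

### B.1 The Difference Classifier

**Lemma 1 (Positive Rate).** *For every tight plan and every window $J=[i,j)$ in its domain,*
$$\mathbb P(Y_J>\lambda|J|)\le\frac{4\nu_J}{\lambda|J|}+\frac1N.$$

*Proof.* Let $W_h=V_h-U_h^J$, so $0\le W_j\le1$. The recursions for $V$ and $U^J$ differ only by a reward in $[0,1]$. Backward induction therefore gives
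$$0\le W_h\le j-h+1\le2|J|.\tag{6}$$
Put $w=2|J|$ and $\Phi_h=2w-W_h(s_h)\in[w,2w]$. Write $g_h,r_h,u_h$ for the values of $g_h^\theta,r_h,u_h^J$ at $(s_h,a_h)$. Then
$$\mathbb E[\Phi_{h+1}\mid\mathcal F_h]=\Phi_h+g_h+r_h-u_h\le\Phi_h\exp\left(\frac{g_h+1}{w}-\frac{u_h}{2w}\right),$$
where we used $1+x\le e^x$ and $g_h,u_h\ge0$. Hence
$$\Phi_h\exp\left(\sum_{t=i}^{h-1}\Big(\frac{u_t}{2w}-\frac{g_t+1}{w}\Big)\right)$$
is a supermartingale. Since $\Phi_i\le2w$ and $\Phi_j\ge w$,
$$\mathbb E\exp\left(\frac{Y_J-2X_J}{4|J|}\right)\le2e^{1/2}<4.$$
On the event that $Y_J>\lambda|J|$ and $X_J\le\lambda|J|/4$, the exponent exceeds $\lambda/8$. That event thus has probability at most $4e^{-\lambda/8}\le1/N$. Markov's inequality bounds $\mathbb P(X_J>\lambda|J|/4)$ by the first term of the claim. ∎

**Lemma 2 (Corrections).** *For every tight plan on $I$ and every window $J\subseteq I$:*

1. $\sum_{J\subseteq I}\mathbb Ef_J=\nu_I-\mathbb EZ_I$.
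2. $|f_J|\le3\lambda|J|$.
3. $\mathbb E|f_J|\le36\nu_J+9\lambda|J|/N$.
4. *If $|J|\ge2$, then $f_J$ is one of at most $(H+1)^{2S}$ functions determined by $J$ and the dynamics.*

*Proof.* First let $J=\{h\}$. By (6), $g_h-u_h=W_h-r_h-P_hW_{h+1}\in[-2,2]$. If $u_h\le\lambda$, then $f_J=g_h\le\lambda+2$. Otherwise $f_J=g_h-u_h+\lambda\in[\lambda-2,\lambda+2]$. In both cases $0\le f_J\le\min\{g_h,3\lambda\}$, which gives items 2 and 3.

Now let $J$ have halves $J'=[i,m)$ and $J''=[m,j)$. The function $f_J$ depends on the plan only through $\lfloor V_m\rfloor$ and $\lfloor V_j\rfloor$, which gives item 4.

*Range.* By (6), $D_m=\lfloor V_m\rfloor-U^J_m\in[-1,|J|/2+1]$. The recursion for $U$ is nonexpansive in the sup norm, so $|D_h|\le|J|$ for all $i\le h\le m$. Since $\Delta_h=D_h(s_h)-P_hD_{h+1}(s_h,a_h)$, we have $|\Delta_h|\le2|J|$. The definition of $\tau$ now gives $|T_J|\le(\lambda+4)|J|$. Also $|M_J-M_{J'}-M_{J''}|\le\lambda|J|$. Item 2 follows.

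*Mean.* We have
$$T_J-\sum_{h\in J'}\Delta_h=\sum_{h\in J'}\mathbf 1(h\ge\tau)\big(P_hD_{h+1}(s_h,a_h)-D_{h+1}(s_{h+1})\big).$$
This has mean zero, because $\{h\ge\tau\}\in\mathcal F_h$. Since $u^{J''}=u^J$ on $J''$, we also have $\sum_{h\in J'}\Delta_h=Y_{J'}+Y_{J''}-Y_J$. Thus
$$\mathbb Ef_J=\mathbb E[Z_{J'}+Z_{J''}-Z_J].$$
Summing over all windows, including the single steps, proves item 1.

*No false negatives.* Suppose none of the classifiers of $J,J',J''$ fires. Every partial sum of the $\Delta_h$ lies in $[-Y_J,Y_{J'}]$, so $\tau=m$ and $T_J=Y_{J'}+Y_{J''}-Y_J$. Moreover, $M=Y$ for all three windows. Hence $f_J=0$. By item 2 and Lemma 1,
$$\mathbb E|f_J|\le3\lambda|J|\left(\frac{4\nu_J+8\nu_{J'}+8\nu_{J''}}{\lambda|J|}+\frac3N\right),$$
which is item 3. ∎

### B.2 Validity of the Tests

**Lemma 3.** *On $F$, the measure $\mu^E$ satisfies (4). It also satisfies (2) and (3) for every matched pair and every $\eta\in\mathcal E$.*

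*Proof.* The left side of (4) equals
$$\sup_{\|\phi\|_\infty\le1}\ (\mu-\hat\mu)(\phi)-\eta\hat\mu(|\phi|),\tag{7}$$
where $\phi$ ranges over functions of step $h$. So (4) for $\mu^E$ follows from (5).

Fix a matched pair on $I=[i,j)$, and let $G=\mu^E(g^{\theta^+}+g^{\theta^-})$. The tightened plans share $V_j$, so they share $Z_I$, and $|f_0|\le|I|$. By (1) and Lemma 2(1),
$$\mu^E(r^+-r^-)=\mathbb Ef_0-\sum_{J\subseteq I}\mathbb E(f_J^+-f_J^-).$$
Thus $\hat y$ replaces expectations in this identity by empirical averages. The range bounds of the averaged functions sum to at most $|I|+6\lambda L|I|\le7\lambda L|I|$. Apply the first inequality of (5) to each function divided by its range bound, and sum. This gives (2), since $\kappa=4\sigma\cdot7\lambda L$.

Next, (1) gives
$$\mu^E(g^{\theta^\pm})=\mu^E(g^{\bar\theta^\pm})+\mathbb E(V_i^\pm-\bar V_i^\pm)(s_i),$$
and both terms on the right are nonnegative. So the expected gaps of the two tightened plans sum to at most $G$. If $I$ is not the root, then $V_i^+=V_i^-$. In that case $f_0=(V_i^--\bar V_i^-)(s_i)-(V_i^+-\bar V_i^+)(s_i)$, and $\mathbb E|f_0|\le G$.

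By Lemma 2(3), the population version of $\hat w$ is therefore at most $37LG+18\lambda L|I|/N$. The second inequality of (5) and $\sigma\ge4/N$ give
$$\hat w\le74LG+36\lambda L|I|/N+7\lambda L\sigma|I|\le74LG+\kappa|I|.\qquad∎$$

**Lemma 4.** *On $F$, the following hold for every occupancy measure $\mu$ and every $\eta\in\mathcal E$.*

1. *If $\mu$ satisfies the test of a matched pair on $I$ at scale $\eta$, up to an additive $1/N$, then*
$$|(\mu-\mu^E)(r^+-r^-)|\le148L\eta\,\mu(g^{\theta^+}+g^{\theta^-})+5\kappa|I|/\eta.$$
2. *If $\mu$ satisfies (4), then every function $\phi$ of a single step satisfies*
$$|(\mu-\mu^E)(\phi)|\le4\eta\,\mu(|\phi|)+\kappa\|\phi\|_\infty/\eta.$$

*Proof.* (1) Inequality (2), applied to both $\mu$ and $\mu^E$, bounds the left side by $2\eta\hat w+2\kappa|I|/\eta+1/N$. Substitute (3) for $\mu$, and use $\eta\le1$ and $3/N\le\kappa$.

(2) By scaling, assume $\|\phi\|_\infty=1$. Both measures satisfy (4), so (7) bounds the left side by $2\eta\hat\mu(|\phi|)+8\sigma/\eta$. Applying (7) to $-|\phi|$ at scale $1/2$ gives $\hat\mu(|\phi|)\le2\mu(|\phi|)+16\sigma$. Finally, $40\sigma\le\kappa$. ∎

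### B.3 From Localized Tests to All Rewards

**Lemma 5.** *There is an absolute constant $c_1\ge1$ such that the following holds on $F$. If Algorithm 1 returns $\mu$ in line 4, then for all rewards $r$ and all $\eta\in\mathcal E$,*
$$\mathrm{err}(r)\le c_1S^{3/2}L^2\big(\eta\nu'+\kappa H/\eta\big),\qquad\text{where }\nu'=\mathrm{opt}(r)-\mu(r).$$

*Proof.* Fix $\eta$, and consider the objects built by Algorithm 3 in the last epoch. Recall that $\gamma=\kappa/\eta^2$.

*Step 1: one window.* Let $|I|\ge2$. Each of the $n\le6S$ listed plans has $\mu(g^{\theta^k})\le2\gamma|I|$. So the pair formed from a basis vector $b$ has $\mu(g^{\theta^+}+g^{\theta^-})\le2\gamma|I|$. By Lemma 4(1),
$$\Big|(\mu-\mu^E)\Big(\sum_kb_kr^k\Big)\Big|\le301L\kappa|I|/\eta,$$
where $r^k$ is the reward of $\theta^k$.

Write any $c\in\mathcal N_I$ as $\sum_bt_bb$. The basis is orthogonal and $\|b\|_2\ge n^{-1/2}$, so
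$$\sum_b|t_b|\le\sqrt n\sum_b|t_b|\,\|b\|_2\le n\|c\|_2\le n^{3/2}\|c\|_\infty.$$
Therefore
$$\Big|(\mu-\mu^E)\Big(\sum_kc_kr^k\Big)\Big|\le301(6S)^{3/2}L\,\|c\|_\infty\,\kappa|I|/\eta.\tag{8}$$

*Step 2: decomposing a reward.* Let $\theta=\theta_r$, and define
$$\beta_I=1+\frac{\mu(g^\theta|_I)}{\gamma|I|}.$$
Since $g^\theta\ge0$, we have $\beta_I\le2\beta_{p(I)}$.

For $|I|\ge2$, the plan $\theta|_I/\beta_I$ lies in $C_I$. Hence some combination $\Pi_I$ of the $3S$ spanner plans of $I$, with coefficients at most $2\beta_I$ in absolute value, has the same values as $\theta$ at the two ends and the midpoint of $I$. For $|I|=1$, set $\Pi_I=\theta|_I$.

Let $\zeta_I=\Pi_I$ for the root, and $\zeta_I=\Pi_I-\Pi_{p(I)}|_I$ otherwise. Let $r^I$ be the reward of $\zeta_I$, extended by zero outside $I$. Telescoping along the windows containing any given step shows that $r=\sum_Ir^I$.

For the root, $\zeta_I$ has $V_{H+1}=0$. For any other window, each end of $I$ is an end or the midpoint of $p(I)$. Both terms of $\zeta_I$ agree with $\theta$ there, so $\zeta_I$ has zero values at both ends.

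*Step 3: bounding the pieces.* Write $\beta=\beta_{p(I)}$. If $|I|\ge2$, the coefficient vector of $\zeta_I$ lies in $\mathcal N_I$ and has sup norm at most $4\beta$, so (8) applies.

If $|I|=1$, both value functions of $\zeta_I$ vanish, and so $r^I=-g^{\zeta_I}$. Viewing $r^I$ first as a combination of rewards and then as a combination of gaps, we get
$$\|r^I\|_\infty\le1+6S\beta\le7S\beta,\qquad\mu(|r^I|)\le2\gamma\beta+6S\beta\cdot2\gamma\le14S\beta\gamma.$$
Lemma 4(2) then gives $|(\mu-\mu^E)(r^I)|\le63S\beta\kappa/\eta$.

In both cases, for an absolute constant $c_1$,
$$|(\mu-\mu^E)(r^I)|\le c_1S^{3/2}L\,\beta_{p(I)}|I|\,\kappa/\eta.$$
On each of the $L$ levels, $\sum_I\beta_{p(I)}|I|=H+\nu'/\gamma$. Summing over the levels and using $\kappa/(\eta\gamma)=\eta$ finishes the proof. ∎

### B.4 Putting It Together

*Proof of Theorem 1.* **Validity.** On $F$, Lemma 3 shows that $\mu^E$ lies in the initial set and satisfies every test. Rounding $z$ down and $t$ up only weakens an inequality on nonnegative vectors. This proves Invariant 1.

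**Progress.** Every occupancy measure has total mass $H$. So the current proposal $\mu$ violates the rounded inequality by more than $1/(2N)$. Admissible gaps are at most $H$, so the rounded $z$ has $\|z\|_2\le149LH\sqrt{SAH}$. The next proposal $\mu'$ satisfies the new inequality, and hence $\|\mu'-\mu\|_2\ge1/(2N\|z\|_2)$.

Since $\mu$ is the minimum-norm point of a convex set containing $\mu'$,
$$\|\mu'\|_2^2\ge\|\mu\|_2^2+\|\mu'-\mu\|_2^2.$$
This proves Invariant 2. As $\|\mu\|_2^2\le H$ always, there are polynomially many epochs, whether or not $F$ holds.

**Cost of an epoch.** Constraint (4) is linear after adding auxiliary variables, and the rounded inequalities have polynomial bit length. So line 2 is a convex quadratic program of polynomial size, which is solvable in polynomial time [8].

Each $C_I$ is an explicit polytope. It has nonempty interior, because the plan $r_h=\epsilon$, $V_h=2\epsilon(j-h+1)$ is strictly feasible for small $\epsilon>0$. Its triples therefore span $\mathbb R^{3S}$, and Fact 1 yields the spanner plans by linear programming. The remaining operations are rational linear algebra and Bellman recursions.

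**Error.** On $F$, the set $\mathcal M$ is never empty, so the algorithm stops in line 4. Apply Lemma 5, Fact 2 with $\alpha=c_1S^{3/2}L^2$, and Fact 3. ∎

*Proof of Theorem 2.* On $F$, the exhaustive variant has the feasible point $\mu^E$, by Lemma 3. For any feasible $\mu$, Lemma 4(1) applied to $(\theta_r,0)$ gives $\mathrm{err}(r)\le148L\eta\nu'+5\kappa H/\eta$ for all $\eta\in\mathcal E$. Apply Fact 2 with $\alpha=148L$, and Fact 3. ∎

## C The Lower Bound

*Proof of Theorem 3.* We use $k=\lfloor S/4\rfloor$ copies of the four-state gadget of [9], and keep them active for only $m$ steps. Here $1\le m\le\min\{H/4,N/S\}$ is chosen below.

Copy $i$ has a waiting state $w_i$, a decision state $x_i$, and absorbing states $p_i,q_i$. The initial state is uniform on the waiting states. From $w_i$, the process either stays or moves to $x_i$, regardless of the action. We choose these probabilities so that $\mathbb P(s_h=x_i)=1/(2N)$ for $2\le h\le m+1$, and zero otherwise. This is possible because $m/(2N)\le1/k$. At $x_i$, action 1 leads to $p_i$ and every other action leads to $q_i$.Draw the expert's $km$ decisions independently and uniformly from actions 1 and 2. Each decision is absent from the data with probability $(1-1/(2N))^N\ge1/2$. Given the data, the absent decisions remain independent and uniform.

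For $z\in\prod_i\{p_i,q_i\}$, let $r^z$ pay 1 in each state $z_i$ at every step $h>H/2$, and 0 otherwise. All decisions are made before these steps, so $\nu(r^z)\le Hkm/(4N)$.

*Case $\nu\ge SH/N$.* Put $x=\nu N/(SH)\ge1$ and $m=\lceil x/4\rceil\le x$. The range of $\nu$ gives $m\le H/4$ and $m\le N/S$. Every $r^z$ has $\nu(r^z)\le\nu$.

Let $B_i$ be the number of steps at which the expert chooses $p_i$. Let $\hat B_i$ be $2N$ times the probability that the learner's policy reaches $p_i$. The total probability of reaching $\{p_i,q_i\}$ does not depend on the policy, so
$$\max_z\big(\mu^E(r^z)-\mu(r^z)\big)=\frac H{4N}\sum_i|B_i-\hat B_i|.$$
Let $n_i\le m$ count the absent decisions in copy $i$. Given the data and the learner's randomness, $B_i$ is a constant plus a $\mathrm{Binomial}(n_i,1/2)$ variable. By symmetry and Khintchine's inequality, its expected distance from any fixed number is at least $c_2\sqrt{n_i}$, for an absolute $c_2>0$.

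Moreover, $\sqrt{n_i}\ge n_i/\sqrt m$, and $n_i$ has mean at least $m/2$. The displayed quantity therefore has mean at least
$$\frac{c_2Hk\sqrt m}{8N}=\Omega\big(\sqrt{\nu SH/N}\big).$$
In this case $\sqrt{\nu SH/N}\ge SH/N$, so the claim follows.

*Case $\nu<SH/N$.* Take $m=1$, and let $z$ record the expert's own choices, so that $\nu(r^z)=0$. On each absent decision, the learner is wrong with probability $1/2$. Its expected loss is therefore at least
$$\frac H2\cdot\frac k{2N}\cdot\frac14=\Omega(SH/N).$$
In this case $SH/N\ge\sqrt{\nu SH/N}$.

In both cases, some fixed expert attains at least the average. ∎

## D Function Approximation and Estimated Dynamics

*Proof of Corollary 1.* Run the exhaustive variant on the pairs $(\theta_r,0)$ with $r\in\mathcal R$, with two changes.

First, let $\tilde Q_h^r$ be a cover element within $1/(2N)$ of $Q_h^r$. For $j\le H$, replace $\lfloor V_j\rfloor$ by $\max_a\tilde Q_j^r-1/2$. Keep the value zero at $j=H+1$ and for the zero plan. The rounded function still lies in $[V_j-1,V_j]$ and is shared by all windows ending at $j$. These are the only properties used in Lemma 1 and Lemma 2(1)–(3). The quantity $Z_I$ at the root is zero for both plans.

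Second, set $\sigma=\frac4N\lceil2d+\ln(8H/\delta)\rceil$. A correction with $|J|\ge2$ is determined by two cover elements. A single-step correction is within $1/N$ of a function determined by $\tilde Q_h^r$ and $\tilde Q_{h+1}^r$. So the normalized corrections and their absolute values have a $[-1,1]$-valued cover of radius $1/N$ and size at most $4He^{2d}$. The proof of Fact 3, applied to this cover, gives (5) for all these functions with probability at least $1-\delta$.

The root tests involve no other empirical averages. Hence the proofs of Lemmas 3 and 4(1) apply to them, and the proof of Theorem 2 goes through with $\kappa=\tilde O(d/N)$. ∎

*Proof of Corollary 2.* Under any policy, the trajectory laws in the true and estimated MDPs are within $\delta/N$ in total variation. So the laws of the dataset are within $\delta$, and all policy values are within $H/N$. Apply Theorem 1 in the estimated MDP, where Assumption 1 still holds. Passing to the true MDP adds $\delta$ to the failure probability, and changes each of $\nu(r)$ and $\mathrm{err}(r)$ by at most $2H/N$. These changes are absorbed by the second term of the bound. ∎

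## E Remaining Proofs

*Proof of Fact 2.* If $\nu'\le\kappa H$, take $\eta=1$. Otherwise $\eta^*=\sqrt{\kappa H/\nu'}$ lies in $[1/N,1]$, since $\nu'\le H$ and $\kappa\ge1/N$. In that case take $\eta\in\mathcal E\cap(\eta^*/2,\eta^*]$. Either way,
$$\mathrm{err}(r)\le3\alpha\sqrt{\nu'\kappa H}+2\alpha\kappa H.$$
Now use $\nu'\le\nu(r)+\mathrm{err}(r)$ and
$$3\alpha\sqrt{\mathrm{err}(r)\kappa H}\le\tfrac12\mathrm{err}(r)+\tfrac92\alpha^2\kappa H,$$
and rearrange. ∎

*Proof of Fact 3.* By Lemma 2(2), all functions in $\mathcal G$ take values in $[-1,1]$. By Lemma 2(4), there are at most $2H(H+1)^{2S}$ of the first kind.

For the second kind, only the values on the support of $\mu^E_h$ matter, almost surely. Rounding these values to multiples of $1/N$ leaves at most $H(2N+1)^K$ functions. So $\mathcal G$ has a cover of radius $1/N$ and size at most $(3NH)^{3K}$.

Let $x=N\sigma/4\ge2$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every $\phi$ in the cover satisfies
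$$|\hat{\mathbb E}\phi-\mathbb E\phi|\le\sqrt{\frac{2x\,\mathbb E|\phi|}N}+\frac{4x}{3N}\le\eta\,\mathbb E|\phi|+\frac{2x}{\eta N}\qquad\text{for all }\eta\in(0,1].$$
Passing from the cover to $\mathcal G$ adds at most $3/N$. Hence
$$|\hat{\mathbb E}\phi-\mathbb E\phi|\le\eta\,\mathbb E|\phi|+\sigma/\eta\qquad\text{for all }\phi\in\mathcal G,\ \eta\in(0,1].\tag{9}$$

The class $\mathcal G$ is closed under absolute values. Applying (9) to $|\phi|$ with $\eta=1$ gives the second inequality of (5). Applying it with $\eta=1/2$ gives $\mathbb E|\phi|\le2\hat{\mathbb E}|\phi|+4\sigma$. Substituting this into (9) at scale $\eta/2$ gives the first inequality of (5). ∎
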